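\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\nuG}{\nu_\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Pareto frontier of rational approximations\\to the median of the gamma distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of the gamma distribution can be approximated for all shapes $\alpha>0$ by a rational function of $\alpha$ divided by $2^{1/\alpha}-\Pi(1/\alpha)$, where $\Pi$ is a fixed real polynomial that keeps this denominator positive. Lyon compared three such forms and traced their trade-off between accuracy and complexity numerically, up to degree 4. We determine the trade-off asymptotically, with complexity measured by degree and coefficients of either sign allowed. For every such form, the least worst error at degree $n$ (relative where the median is below 1, absolute elsewhere) is
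\[
\exp\Big(-\Big(\frac{2\pi^2}{3}+o(1)\Big)\frac{n}{\log n}\Big).
\]
Thus $N$ decimal digits cost degree about $0.35\,N\log N$ as $N\to\infty$, and no choice of $\Pi$ changes the constant. On $0<\alpha\le1$ and on $\alpha\ge1$, the constant $2\pi^2/3$ becomes $\pi^2$ and $2\pi^2$. We also prove that the median satisfies no algebraic differential equation, so it has no closed form in elementary functions, the Lambert $W$ function, and the error function and its inverse.
\end{abstract}

\section{Introduction}

The median $\nuG(\alpha)$ of the gamma distribution with shape $\alpha>0$ and unit scale is defined by
\[
\int_0^{\nuG}t^{\alpha-1}e^{-t}\,dt=\tfrac12\Gamma(\alpha).
\]
For want of a formula, it has been studied through bounds and approximations. \citet{chen1986} proved that $\alpha-\frac13<\nuG<\alpha$. \citet{choi1994} and \citet{berg2006} developed its expansion at large $\alpha$, and the latter found that $\nuG\sim e^{-\gamma}2^{-1/\alpha}$ as $\alpha\to0$, where $\gamma$ is Euler's constant.

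\citet{lyon2021,lyon2023} joined the two ends by interpolating between elementary bounds. Most recently, \citet{lyon2026} compared three interpolated forms, A, B, and C, and searched their rational interpolators of degree at most 4 for the Pareto frontier of error against complexity. The best worst error found was $0.000041$. A search of this kind cannot tell how the frontier continues. Does the error fall geometrically with the degree? Does the best form pull away from the others, and would further corrections to its denominator help?

Here we answer these questions to leading order in the exponent. The least error at degree $n$ is $\exp(-(2\pi^2/3+o(1))n/\log n)$, for all three forms and for every further polynomial correction that keeps the denominator positive (Theorem~\ref{thm:main}). The constant comes from the behavior of the median at complex shapes. It branches near the imaginary axis when $\alpha$ is small and near the negative axis when $\alpha$ is large, and the rate depends only on these two angles. The small-$\alpha$ analysis also gives a short proof that the median has no closed form, in the sense of differential algebra (Theorem~\ref{thm:closed}).

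The classical sharp rates do not cover this problem. For a function holomorphic near the approximation set, and multivalued with a singular set of capacity zero, the rate is geometric and is given by the Gonchar--Stahl $\rho^2$ theorem \citep{gonchar1989,rakhmanov2016,baratchart2024}. For a power singularity at an endpoint it is root-exponential \citep{newman1964,stahl2003}. The median falls between these cases: after normalization it has a full asymptotic power series at each end, yet its branching accumulates at both. Rational approximations to functions with more general endpoint singularities were constructed by \citet{gonchar1967}, and to functions with factorially divergent expansions by \citet{castillo2022}. We know of no earlier convergence rate for best rational approximation of the median.

Several ideas in the proofs are borrowed. Our lower bound rests on the fact that a rational function can follow only one branch at a time, as in \citet{gonchar1974} and \citet{baratchart2024}. Its factor 2 comes from the degree of a derivative, as in Nevanlinna's second main theorem; compare the potential-theoretic treatment of \citet{eremenko1992}. Our upper bound adapts the Hankel operator method of \citet{parfenov1988} and \citet{prokhorov1994}. That method controls only an average over degrees, and the lower bound turns the average into a statement about every degree.

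Section~\ref{sec:ends} puts the equation for the median in the same shape at both ends. Section~\ref{sec:forms} defines the forms and continues them to complex $\alpha$. Section~\ref{sec:results} states the results, and Section~\ref{sec:summary} discusses their scope. The main proofs are in the appendices.

\section{The median at the two ends}
\label{sec:ends}

At each end we find variables $z$ and $y$ in which the median solves
\begin{equation}
H(\alpha,y)=e^z,
\label{eq:H}
\end{equation}
with $H(\alpha,\cdot)$ tending to a fixed function $\Phi$.

\paragraph{Small $\alpha$.}
Put $z=-(\log2)/\alpha$ and $y=\nuG$. Integrating the exponential series term by term gives \eqref{eq:H} with
\[
H(\alpha,y)=y\,\Gamma(1+\alpha)^{-1/\alpha}\Big(1+\alpha\sum_{k\ge1}\frac{(-y)^k}{k!\,(k+\alpha)}\Big)^{1/\alpha}.
\]
For $y$ in any fixed disc, $H$ is holomorphic for small $|\alpha|$. At $\alpha=0$ it equals
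\[
\Phi_0(y)=y\exp\Big(\gamma+\sum_{k\ge1}\frac{(-y)^k}{k\cdot k!}\Big),
\]
whose derivative $e^{-y}\Phi_0(y)/y$ has no zeros. Since $\nuG\to0$, the implicit function theorem gives a function $W$, holomorphic near $(0,0)$, such that for small $\alpha>0$
\begin{equation}
\nuG(\alpha)=2^{-1/\alpha}\,W(\alpha,2^{-1/\alpha}),\qquad W(\alpha,0)=\Gamma(1+\alpha)^{1/\alpha}.
\label{eq:W}
\end{equation}

\paragraph{Large $\alpha$.}
Put $z=2\pi i\alpha$ and $\nuG=\alpha\exp(y\sqrt{2/\alpha})$. Let $\tau(s)=e^s-1-s$ and
\[
\erf_\alpha(y)=\frac2{\sqrt\pi}\int_0^y\exp\big(-\alpha\,\tau(s\sqrt{2/\alpha})\big)\,ds ,
\]
which tends to $\erf y$ locally uniformly as $|\alpha|\to\infty$. Let $\Gamma^\dagger(\alpha)$ and $\Gamma^*(\alpha)$ be the quotients of the upper incomplete gamma function $\Gamma(\alpha,\alpha)$ and of $\frac12\Gamma(\alpha)$ by $\sqrt{\pi/2}\,\alpha^{\alpha-1/2}e^{-\alpha}$. Substituting $t=\alpha e^s$ in $\int_\alpha^{\nuG}t^{\alpha-1}e^{-t}dt=\Gamma(\alpha,\alpha)-\frac12\Gamma(\alpha)$ gives
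\begin{equation}
\erf_\alpha(y)=\Gamma^\dagger(\alpha)-\Gamma^*(\alpha).
\label{eq:erf}
\end{equation}
This is a variant of the error-function inversion of \citet{temme1992}. As $|\alpha|\to\infty$, the following limits hold uniformly:
\begin{itemize}
\item $\Gamma^\dagger\to1$ for $|\arg\alpha|\le\frac54\pi$ \citep[equation (1.2) and Theorem 1.2]{nemes2016};
\item $\Gamma^*\to1$ for $|\arg\alpha|\le\frac34\pi$, by Stirling's formula;
\item $(1-e^z)\Gamma^*(\alpha)=1/\Gamma^*(\alpha e^{-\pi i})\to1$ for $\frac34\pi\le\arg\alpha\le\frac54\pi$, by the reflection formula.
\end{itemize}
In the last sector we write \eqref{eq:erf} as \eqref{eq:H}, with
\[
H(\alpha,y)=1-\frac{(1-e^z)\Gamma^*(\alpha)}{\Gamma^\dagger(\alpha)-\erf_\alpha(y)}\ \longrightarrow\ \Phi_\infty(y)=\frac{\erf y}{\erf y-1}.
\]
The convergence is locally uniform away from the poles of $\Phi_\infty$.

\paragraph{Model surfaces.}
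Set $\Phi=\Phi_0$ and $\theta=\pi/2$ at the small end, and $\Phi=\Phi_\infty$ and $\theta=\pi$ at the large end. In both cases the sector $0<\arg\alpha<\theta$ maps into $\re z<0$. The ray $\arg\alpha=\theta$ maps to one half of the imaginary $z$ axis, which we call $T$. In both cases $\Phi$ is a transcendental, locally injective meromorphic function with $\Phi(0)=0$. Hence
\[
\cX=\{(z,y)\in\mathbb C^2:\Phi(y)=e^z\}
\]
is a Riemann surface with local coordinate $z$, invariant under $z\mapsto z+2\pi i$. It is connected, because a circuit of $y$ around 0 adds $2\pi i$ to $z$. Over $\re z<-J_0$, for a large constant $J_0$, it has a \emph{principal sheet} on which $y$ is near 0.

\section{Forms and their errors}
\label{sec:forms}

\paragraph{Forms.}
A \emph{form} is given by a real polynomial $\Pi$ for which $D(\alpha)=2^{1/\alpha}-\Pi(1/\alpha)$ is positive on $(0,\infty)$. Its approximations are $\hat\nu=r/D$, where $r$ is a real rational function. The degree of $r$ is the larger of the degrees of its numerator and denominator. The forms of \citet{lyon2026} are written with an interpolator $g$ that runs from $g(0)=0$ to $g(\infty)=1$:
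\begin{center}
\begin{tabular}{lll}
\toprule
Form & $\Pi(x)$ & $r$\\
\midrule
A & $0$ & $\alpha+(1-g)e^{-\gamma}+g\,(\log2-\frac13)$\\
B & $1$ & $(1-g)e^{-\gamma}+g\log2$\\
C & $1+(\frac12\log2-\frac13)(\log2)\,x^2$ & $(1-g)e^{-\gamma}+g\log2$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Accuracy.}
Let $I$ be one of $(0,\infty)$, $(0,1]$, and $[1,\infty)$. With the error measure of that paper, the frontier is
\[
E_n(I)=\inf_{\deg r\le n}\ \sup_{\alpha\in I}\frac{|r(\alpha)/D(\alpha)-\nuG(\alpha)|}{\min(1,\nuG(\alpha))}.
\]
At infinity, $D=b\,\alpha^{-\kappa}(1+O(1/\alpha))$ with $b>0$ and an integer $\kappa\ge0$. Define
\[
F=(1+\alpha)^\kappa D\,\nuG-b\alpha,\qquad e_n(I)=\inf_{\deg r\le n}\ \sup_I|F-r|.
\]
The function $F$ is real analytic on $(0,\infty)$ and has finite limits at both ends. The product $(1+\alpha)^\kappa D\min(1,\nuG)$ is bounded above and below by positive constants. So the substitution $r\mapsto(1+\alpha)^\kappa r-b\alpha$ gives
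\begin{equation}
E_{n+\kappa+1}\le C\,e_n,\qquad e_{n+\kappa+1}\le C\,E_n .
\label{eq:reduce}
\end{equation}
Here and below, $c$ and $C$ are positive constants that may change from line to line.

\paragraph{Complex shapes.}
Let $m=\max(\deg\Pi,0)$. Put $p=m$ at the small end and $p=\frac12$ at the large end. At the small end, let $\Lambda(z)=e^{-z}-\Pi$ if $\Pi$ is constant, and let $\Lambda$ be minus the leading coefficient of $\Pi$ otherwise. At the large end, let $\Lambda=b$. Define
\begin{align*}
\cX_J&=\{(z,y)\in\cX:\ |\re z|<J,\ |y|<J,\ |\Lambda(z)|>1/J\},\\
\Omega&=\{z:\ |z|>R_0,\ -\pi/4<\arg\alpha<\theta,\ \dist(z,T)>J_0\}.
\end{align*}
Modulo $2\pi i$, the closure of $\cX_J$ is a compact subset of $\cX_{J+1}$. Take the part of $\cX_J$ over $\{|z|>R_0,\ \dist(z,T)<J\}$ and glue it to $\Omega$ along the principal sheet. Call the result $\cV_J$. Let $\cV_J^+$ be its part with $\arg\alpha>0$, and $\cV_J^-$ the mirror image of that part under $\alpha\mapsto\bar\alpha$.

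\begin{lemma}
\label{lem:branches}
At each end, the following hold for a suitable $J_0$, all large $J$, and all $R_0$ large enough in terms of $J$.

\emph{(a)} There is a holomorphic function on $\cV_J$, again written $F$, that agrees with $F$ for real $\alpha$ and satisfies $|F|\le C|z|^p$.

\emph{(b)} Define $F$ on $\cV_J^-$ by reflection. At two distinct points of the disjoint union $\cV_J^+\sqcup\cV_J^-$ over the same $\alpha$, the values of $F$ differ by at least $c|z|^p$.
\end{lemma}

\begin{proof}
On $\Omega$ at the small end, \eqref{eq:W} gives $D\nuG=(1-\Pi(1/\alpha)e^z)W(\alpha,e^z)=O(|z|^m)$. On $\Omega$ at the large end, the right side of \eqref{eq:erf} is as small as we please if $J_0$ and $R_0$ are large. Then \eqref{eq:erf} has a unique root $y$ in a fixed small disc about 0. This root is holomorphic in $\alpha$, and it is real when $\alpha$ is real, so it continues the median. It gives $\nuG-\alpha=O(|\alpha|^{1/2})$.

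Now let $(z,y)\in\cX_J$, with $z$ near $T$ and $|z|$ large. By compactness and Rouch\'e's theorem, \eqref{eq:H} has exactly one root $\tilde y$ within a fixed small distance of $y$. It depends holomorphically on the point, and $\tilde y-y\to0$ uniformly as $|z|\to\infty$. On the principal sheet it is the root already used. Substituting it in the definition of $F$ gives
\begin{equation}
\alpha^mF=\Lambda(z)\,y+o(1)\quad\text{(small end)},\qquad F/\sqrt{2\alpha}=\Lambda\,y+o(1)\quad\text{(large end)}.
\label{eq:model}
\end{equation}
This proves (a).

Two points over the same $\alpha$ occur only over the strip about $T$ or its mirror image. If both lie in $\cX_J$, their $y$ coordinates differ by at least a constant, by compactness and local injectivity, and \eqref{eq:model} applies. The same goes for two points of the mirror image.

The remaining case is at the large end, where $\cV_J^+$ and $\cV_J^-$ both cover a strip about the negative $\alpha$ axis. On the first, $\erf y=e^z/(e^z-1)$. On the second, the coordinate $y^*$ satisfies $\erf y^*=1/(1-e^z)$, and $\sqrt{2\alpha}$ has the opposite sign. Since $\erf y-\erf(-y^*)=1$ and $y,y^*$ are bounded, $|y+y^*|\ge c$. Again \eqref{eq:model} gives (b).
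\end{proof}

\paragraph{The extreme ends.}
Very small and very large shapes can be handled by polynomials.

\begin{lemma}
\label{lem:tails}
There is a constant $C_1$ such that, for large $L$ and $R=C_1L$, there are real polynomials $p_0,p_\infty$ of degree $O(L)$ with
\[
|F(\alpha)-p_0(\alpha)|\le e^{-2L}\ \text{ on }(0,2/R],\qquad |F(\alpha)-p_\infty(1/\alpha)|\le e^{-2L}\ \text{ on }[R/2,\infty).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:W}, $F$ differs from a function holomorphic at 0 by $O(\alpha^{-m}2^{-1/\alpha})$. A Taylor polynomial of that function of degree $\lceil L\rceil$ serves as $p_0$.

At the large end, write $x=1/\alpha$ and $\nuG=\alpha e^{x\xi}$. Let $s_-(t)<0<s_+(t)$ be the roots of $\tau(s)=t$, and let $\psi=\frac12(s_++s_-)'$. The median equation becomes
\[
\int_0^\xi e^{-\tau(xs)/x}\,ds=\vartheta(x),\qquad \vartheta(x)=\alpha\int_0^\infty e^{-\alpha t}\psi(t)\,dt .
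\]
The roots $s_\pm$ are the values of one convergent power series at $\pm\sqrt t$, so $\psi$ is holomorphic at 0, with $\psi(0)=-\frac13$. It is bounded on $(0,\infty)$, since $s_\pm'=1/(e^{s_\pm}-1)$. The left side of the equation is entire in $(x,\xi)$ and equals $\xi$ at $x=0$. Hence $F=\tilde F(x,\vartheta(x))$, with $\tilde F$ holomorphic near $(0,-\frac13)$.

The Taylor coefficients of $\psi$ satisfy $|\psi_j|\le C^{j+1}$, and $|\psi(t)-\sum_{j<k}\psi_jt^j|\le C^{k+1}t^k$ for all $t\ge0$. So $\vartheta_k(x)=\sum_{j<k}j!\,\psi_jx^j$ satisfies $|\vartheta-\vartheta_k|\le C(Ckx)^k$ for $x>0$. Take $k=\lceil3L\rceil$ and $C_1$ large. Then $\vartheta_k$ stays close to $-\frac13$ on the complex disc $|x|\le8/R$. Thus $\tilde F(x,\vartheta_k(x))$ is holomorphic and bounded there, and it is within $Ce^{-3L}$ of $F$ for $0<x\le2/R$. Its Taylor polynomial of degree $k$ serves as $p_\infty$.
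\end{proof}

\section{Results}
\label{sec:results}

Define $\lambda=\lambda(I)$ by $1/\lambda=\sum1/(2\pi\theta)$, where the sum is over those of the two ends $0,\infty$ that $I$ reaches.

\begin{theorem}
\label{thm:main}
For every form, as $n\to\infty$,
\[
E_n(I)=\exp\Big(-(\lambda+o(1))\frac n{\log n}\Big),\qquad
\lambda=\begin{cases}2\pi^2/3,&I=(0,\infty),\\ \pi^2,&I=(0,1],\\ 2\pi^2,&I=[1,\infty).\end{cases}
\]
For Forms A, B, and C on $(0,\infty)$, the same formula gives the least error over real rational interpolators $g$ of degree at most $n$ with $g(0)=0$ and $g(\infty)=1$. On $[1,\infty)$ it also holds for plain rational approximation, $D=1$.
\end{theorem}

\begin{proof}
Propositions~\ref{prop:lower} and~\ref{prop:upper}, in the appendices, give the formula for $e_n(I)$, and \eqref{eq:reduce} transfers it to $E_n(I)$. For $I=[1,\infty)$ they use only the large end, where $D=1$ is the case $b=1$, $\kappa=0$.

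To impose the conditions on $g$, add to an approximant of $F$ a function $(a_0+a_1\alpha)/(1+\alpha)$ that makes it exact at $0$ and $\infty$. This at most doubles the error and raises the degree by at most 1. The corresponding $g$ has the required end values.
\end{proof}

In outline, the constant arises as follows. To reach error $e^{-L}$, only the range $1\ll|z|\ll L$ at each end is expensive, by Lemma~\ref{lem:tails}. Throughout that range, $\log|F-r|$ has to climb from $-L$ on the real axis to about 0 at the angles $\pm\theta$, where $r$ cannot follow all the branches. This takes a flux of $2L\log L/\theta$ at each end. A rational function of degree $n$ supplies at most about $4\pi n$.

\begin{theorem}
\label{thm:closed}
On no interval does $\nuG$ satisfy an equation $P(\alpha,\nuG,\nuG',\dots,\nuG^{(k)})=0$ with $P$ a nonzero polynomial over $\mathbb C$.
\end{theorem}

Analytic functions that do satisfy such an equation are called differentially algebraic. They include the elementary functions, the Lambert $W$ function, and $\erf$. They are closed under arithmetic, composition, inversion, differentiation, and integration \citep{rubel1989}. So no finite formula built in these ways equals the median on an interval, although such formulas give its values at $\alpha=\frac12$, 1, and 2. The proof is in Appendix~\ref{app:closed}.

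\section{Summary}
\label{sec:summary}

For every form, an error of $10^{-N}$ over all shapes requires, and is achieved with, degree
\[
n\sim\frac{3\log10}{2\pi^2}\,N\log N\approx0.35\,N\log N\qquad(N\to\infty).
\]
Convergence is therefore slower than geometric. Small shapes alone cost two thirds of this degree, and large shapes alone one third. The advantage of Forms B and C over Form A, seen at low degree by \citet{lyon2026}, is confined to a factor $\exp(o(n/\log n))$.

The theorem is asymptotic and does not rank the forms at any given degree. It measures complexity by degree, which governs the cost of evaluation by Horner's rule, and not by the number of fitted constants in a sparse formula. The lower bound applies in particular to the interpolators with positive coefficients searched by \citet{lyon2026}. The upper bound allows either sign, and we have not determined whether positive coefficients attain the same constant.

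\appendix
\section{No rational function beats the rate}

We use standard facts about Green potentials and Brownian motion \citep{doob1984,morters2010}. Brownian motion on $\cX$ means the lift of planar Brownian motion in $z$. A path on $\cX$ \emph{overlaps} once it has visited two distinct points over the same $z$.

\begin{proposition}
\label{prop:lower}
If a real rational function $r$ of degree $n$ satisfies $|F-r|\le e^{-L}$ on $I$, then $n\ge(1-o(1))L\log L/\lambda$ as $L\to\infty$. Consequently $\log(1/e_n)\le(\lambda+o(1))n/\log n$.
\end{proposition}

\begin{proof}
We may assume $n\le L^2$. Fix $0<\eps<\frac12$. Constants may depend on $\eps$ and the form, but not on $L$ or $r$. We make the following construction at each end that $I$ reaches. Primes denote $d/dz$, and $dA$ is area in $z$.

\emph{The surface.}
Let $\mathcal B$ be the rectangle $|\re z+J_0+2|<1$, $|\im z|<5$. For $z_0\in\mathcal B$, start Brownian motion on the principal sheet over $z_0$. Let $\omega_J(z_0)$ be the probability that it leaves $\cX_J\cap\{|z|<J\}$ before it overlaps. By Lemma~\ref{lem:overlap} below, and because Brownian motion misses the zeros of $\Lambda$, we have $\omega_J\to0$ almost everywhere as $J\to\infty$. Fix a large $J$ with
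\begin{equation}
\int_{\mathcal B}\omega_J\,dA<\eps .
\label{eq:omega}
\end{equation}
Then fix $R_0>4J$ so that Lemma~\ref{lem:branches} holds for $J+2$.

Take the part of $\cV_{J+1}^+$ over $2R_0<|z|<L$, and let $V$ be its component that contains the points from $\Omega$. Let $S$ be the boundary segment of $V$ on which $\arg\alpha=0$. On $V$ put
\[
\ell=J+2-\re z,\qquad\text{so that}\qquad 1\le\ell\le C|z|.
\]
Each point of $V$ is the center of a one-sheeted disc of radius $c\ell$ in $\cV_{J+2}$, and $V$ has a bounded number of sheets. Cauchy's estimates and direct integration give
\begin{equation}
|F'|\le C|z|^p/\ell,\qquad |F''|\le C|z|^p/\ell^2,\qquad\int_V\ell^{-2}\,dA\le CL .
\label{eq:cauchy}
\end{equation}

\emph{An auxiliary function.}
The rational function
\[
Q(\alpha)=\Big(\frac{dr}{d\alpha}\Big)^2\frac{\alpha^{2m+4}}{1+\alpha^{2m+5}}
\]
has degree at most $4n+2m+5$, and it is the same at both ends. On $V$ we have $Q=q^2$, where $q=r'/\rho$ and $\rho$ is a holomorphic function independent of $r$, with $|\rho|\asymp|z|^p$ and $|\rho'/\rho|\le C/|z|$. By \eqref{eq:cauchy}, $f=F'/\rho$ satisfies $|f|\le C_0$ and $|f'|\le C_0/\ell$ for some constant $C_0$. Put $K=eC_0/\eps$, $h=F-r$, and
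\[
w=\min(w_0,w_1),\qquad w_0=\log\frac{\delta\,\ell\,|\rho|}{|h|},\qquad w_1=\log\frac{K|\rho|}{|h'|}=\log\frac K{|f-q|}.
\]
Neither $h$ nor $h'$ vanishes identically, since $F$ is not rational (Theorem~\ref{thm:closed}). Because $\log\ell$ is superharmonic, so is $w$, except at the poles of $r$, where $w=-\infty$.

Define $w$ on the mirror image of $V$ by reflection. Wherever two points lie over the same $\alpha$, we have $\ell\le2J+3$. So by Lemma~\ref{lem:branches}(b) we can fix $\delta>0$ so small that
\begin{equation}
\text{over each $\alpha$, at most one point of the surfaces $V$ and their mirror images has $w>0$.}
\label{eq:one}
\end{equation}
We estimate from both sides the total mass of the measure
\[
d\mu=\mathbf 1_{\{0<w<1\}}\,|\nabla w|^2\,dA .
\]

\emph{Upper estimate.}
Where $w=w_0\le w_1$, we have $|h'/h|\le K/(\delta\ell)$, and hence $|\nabla w|\le C/\ell$.

Where $w=w_1\in(0,1)$, we have $K/e<|f-q|<K$, so $|f|\le\eps|f-q|$. It follows that
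\[
(1-\eps)K/e<|q|<(1+\eps)K,\qquad |\nabla w|=\frac{|f'-q'|}{|f-q|}\le(1+\eps)\Big|\frac{q'}q\Big|+\frac\eps\ell .
\]
Thus $|\nabla w|^2\le(1+\eps)^3|q'/q|^2+C\ell^{-2}$ there.

By \eqref{eq:one}, these sets and their mirror images project one-to-one onto disjoint subsets of the $\alpha$ plane. The integral of $|q'/q|^2\,dA$ is conformally invariant. For $0<a_1<a_2$, changing variable to $Q$ gives
\[
\frac14\int_{a_1^2<|Q|<a_2^2}\Big|\frac{dQ/d\alpha}{Q}\Big|^2\,dA(\alpha)=\pi\,(\deg Q)\log\frac{a_2}{a_1}.
\]
In our case $\log(a_2/a_1)=1+O(\eps)$. With \eqref{eq:cauchy}, this yields
\begin{equation}
2\sum_{\text{ends}}\mu(V)\le(1+O(\eps))\,4\pi n+CL,
\label{eq:upperenergy}
\end{equation}
where the constant in $O(\eps)$ is absolute.

\emph{The function $w$ is large on most of $S$.}
Divide $S$ into $O(L)$ segments of length at most 1. On each, by Lemma~\ref{lem:branches}(a), a Taylor polynomial $P$ of $F$ of degree $O(L)$ satisfies $|F-P|+|F'-P'|\le e^{-L}$. The difference $r-P$ is a real rational function of arclength, of degree $O(L^2)$, bounded by $2e^{-L}$. Its variation on the segment is therefore $O(L^2e^{-L})$. Summing gives $\int_S|h'|\,|dz|\le CL^3e^{-L}$. Hence $|h'|\le L^3e^{-L}$, and
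\begin{equation}
w\ge L-O(\log L),
\label{eq:wlarge}
\end{equation}
on $S$ outside a set of bounded length.

\emph{The set where $w\le0$ is a barrier.}
Let $\mathcal C$ be the compact set of points of $V$ that lie in the closure of $\cX_J$, over $3R_0\le|z|\le\frac34L$, and have $w\le0$. Let $\eta$ be the probability that Brownian motion hits $\mathcal C$ before leaving $V$. Then $\eta=G\beta$ is the Green potential on $V$ of a finite positive measure $\beta$ on $\mathcal C$, with the normalization $-\Delta G\beta=\beta$. It is superharmonic on $V$, and it is harmonic near $S$ and vanishes on $S$.

Consider a point of the principal sheet with $\dist(z,T)=J_0+2$ and $4R_0\le|z|\le L/2$. The unit disc about it lies in $\mathcal B+2\pi ik$ for some integer $k$. By \eqref{eq:one}, a path that overlaps within $\cX_J\cap\{|z-2\pi ik|<J\}$ has met $\mathcal C$. So $1-\eta\le\omega_J(\cdot-2\pi ik)$ almost everywhere on the disc. The sub-mean inequality for $1-\eta$ and \eqref{eq:omega} give $\eta\ge1-\eps$ at its center.

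With $\phi=\arg\alpha\in[0,\theta]$, compare $\eta$ with the harmonic function
\[
\eta_0=\frac\phi\theta-3\Big(\sqrt{|z|/L}+\sqrt{2R_0/|z|}\Big)\sin\frac\phi2 .
\]
This is at most 1, vanishes on $S$, and is nonpositive on $|z|=4R_0$ and on $|z|=L/2$. Apply the minimum principle on the part of $\Omega$ with $\phi>0$, $4R_0<|z|<L/2$, and $\dist(z,T)>J_0+2$. It gives $\eta\ge(1-\eps)\eta_0$ there. So on the corresponding part of $S$ the inner normal derivative satisfies
\begin{equation}
\partial_n\eta\ge\frac{1-\eps}{|z|}\Big(\frac1\theta-\frac32\sqrt{|z|/L}-\frac32\sqrt{2R_0/|z|}\Big).
\label{eq:flux}
\end{equation}
Also $\partial_n\eta\ge0$ on all of $S$.

\emph{Lower estimate.}
Let $\Theta(t)$ be $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-\frac12$ for $t\ge1$. Put $v=\Theta(w)$. It vanishes near the poles of $r$. Elsewhere $w$ is superharmonic, and locally Lipschitz where finite, so the chain rule gives $\Delta v\le\mu$ on $V$ in the sense of distributions. Thus $v+G\mu$ is a nonnegative superharmonic function, with lower boundary limits at least $v$ on $S$. It therefore dominates the harmonic function $\int_Sv(t)\,\partial_nG(t,\cdot)\,|dt|$.

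Integrate this inequality against $\beta$. Since $v=0$ on $\mathcal C$ and $\eta\le1$,
\[
\mu(V)\ge\int\eta\,d\mu=\int G\mu\,d\beta\ge\int_Sv\,\partial_n\eta\,|dz| .
\]
By \eqref{eq:wlarge} and \eqref{eq:flux}, the last integral is at least
\[
(1-\eps)\big(L-O(\log L)\big)\Big(\frac{\log L}\theta-O(1)\Big).
\]
Comparison with \eqref{eq:upperenergy} gives $n\ge(1-O(\eps)-o(1))\,L\log L\sum1/(2\pi\theta)$. As $\eps$ is arbitrary, this proves the first assertion, and the second follows by inversion.
\end{proof}

\begin{lemma}
\label{lem:overlap}
Brownian motion on $\cX$ is almost surely defined for all time. For all $z_0$ outside a countable set, when started at a point over $z_0$, it almost surely overlaps.
\end{lemma}

\begin{proof}
A planar Brownian motion $Y$ misses the zeros and poles of $\Phi$. By conformal invariance, a continuous determination of $\log\Phi(Y)$ is a planar Brownian motion run with the clock $\int|\Phi'/\Phi|^2(Y_t)\,dt$. The clock tends to infinity because $Y$ is recurrent. So almost every planar Brownian path in $z$ lifts to $\cX$ for all time.

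By Picard's theorem, except for countably many $z_0$, there is a second point of $\cX$ over $z_0$. Choose a disc $U$ centered at $z_0$ over which the sheet $U^0$ through the starting point is defined. This sheet is a component of the preimage of $U$. Let $U'$ be the concentric disc of half the radius, and let $\mathcal K$ be the planar path up to its first exit from $U'$. The lift of $\mathcal K$ lies in $U^0$.

Suppose that at a later stopping time the motion is over $\overline{U'}$. If it is in $U^0$, then with probability bounded below it is, one unit of time later, over $U'$ and outside $U^0$. This is because $\cX$ is connected, so the motion can follow a tube leading to the second point.

From any position over $\overline{U'}$, with probability bounded below, the planar path makes a loop around $z_0$ inside $U'$ before leaving $U$. Such a loop meets $\mathcal K$. If the motion began this step outside $U^0$, it has stayed outside $U^0$, so it has overlapped.

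Each trial thus has finite duration and a conditional probability of success bounded below. Recurrence of the planar motion supplies infinitely many trials.
\end{proof}

\section{The rate is attained}

Write $s_1\ge s_2\ge\cdots$ for singular values. We use two published results.

The first is the inequality of \citet{horn1950}: for compact operators, $\prod_{j\le k}s_j(AB)\le\prod_{j\le k}s_j(A)\,s_j(B)$.

The second is the error bound of \citet[Section 9]{glover1984}. Let $\cG$ be a real rational function that vanishes at infinity and has its poles in $\re s<0$. It is the Laplace transform of a function $\varphi$. Let $\mathcal H$ be the Hankel operator on $L^2(0,\infty)$ with kernel $\varphi(t+t')$. Then for each $k$ there is a real rational function $\cG_k$, of degree at most $k$ and with poles in $\re s<0$, such that
\begin{equation}
\sup_{\re s=0}|\cG(s)-\cG_k(s)|\le2\sum_{j>k}s_j(\mathcal H).
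\label{eq:glover}
\end{equation}

\begin{proposition}
\label{prop:upper}
As $n\to\infty$, $\log(1/e_n(I))\ge(\lambda-o(1))n/\log n$.
\end{proposition}

\begin{proof}
We treat $I=(0,\infty)$ first. Fix a small $\eps>0$, let $L$ be large, and let $R=C_1L$ as in Lemma~\ref{lem:tails}. Constants may depend on $\eps$ and the form, but not on $L$.

\emph{A Cauchy integral.}
By Lemma~\ref{lem:branches}(a), reflection, and real analyticity, there are $R_1>4$ and $\eps_1>0$ such that $F$ is holomorphic and $O(|\alpha|^{1/2}+|\alpha|^{-m})$ on the region where
\[
|\arg\alpha|\le\begin{cases}\pi/2-\eps,&0<|\alpha|\le1/R_1,\\ \eps_1,&1/R_1<|\alpha|<R_1,\\ \pi-\eps,&|\alpha|\ge R_1.\end{cases}
\]
Let $\Sigma$ be the part of its boundary in $1/(4R)\le|\alpha|\le4R$, and put
\[
F_1(\alpha)=\frac1{2\pi i}\int_\Sigma\frac{F(t)}{t-\alpha}\,dt .
\]
This is $O(L^C)$ on $[0,\infty]$. By Cauchy's formula, $F-F_1$ is an integral over arcs of the two bounding circles. It therefore extends holomorphically to $1/(3R)\le|\alpha|\le3R$, where it is $O(L^C)$. A section $p_1$ of its Laurent series, of degree $O(L)$, is within $e^{-2L}$ of it on $[1/(2R),2R]$.

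\emph{A Hankel operator.}
Put $\zeta=\sqrt{-t}$ with $\re\zeta>0$, and let $\Sigma'$ be the image of $\Sigma$. For real $u$,
\[
\frac1{t-u^2}=-\frac1{2\zeta}\Big(\frac1{\zeta+iu}+\frac1{\zeta-iu}\Big).
\]
Hence
\[
F_1(u^2)=\cG(iu)+\cG(-iu),\qquad\cG(s)=\int_{\Sigma'}\frac{d\sigma(\zeta)}{s+\zeta},
\]
where $\sigma$ is a complex measure, symmetric under conjugation, of total variation $O(L^C)$. Replace $\sigma$ by a symmetric Riemann sum that changes $F_1$ by at most $e^{-2L}$ on $[0,\infty]$. Then $\cG$ is a real rational function. Write $s_j$ for the singular values of its Hankel operator $\mathcal H$, whose kernel is $\int e^{-(t+t')\zeta}d\sigma(\zeta)$.

The function $\cG_k(iu)+\cG_k(-iu)$ is even in $u$, so it equals $r_k(u^2)$ for a real rational function $r_k$ of degree at most $k$. By \eqref{eq:glover},
\begin{equation}
|F_1-r_k|\le e^{-2L}+4\sum_{j>k}s_j\qquad\text{on }[0,\infty].
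\label{eq:rk}
\end{equation}
Let $\cJ:L^2(0,\infty)\to L^2(|\sigma|)$ be the Laplace transform. Then $\|\cJ\|^2\le\int d|\sigma|/(2\re\zeta)\le L^C$. Moreover $\mathcal H=\cJ^{\mathsf T}M\cJ$, where $M$ is multiplication by the phase of $\sigma$, and the transpose $\cJ^{\mathsf T}$ has the same singular values as $\cJ$. Thus
\begin{equation}
s_j\le\|\cJ\|\,s_j(\cJ),\qquad\prod_{j\le k}s_j\le\prod_{j\le k}s_j(\cJ)^2 .
\label{eq:horn}
\end{equation}

\emph{A Blaschke product.}
We claim that for large $L$ and all $j\ge1$,
\begin{equation}
s_j(\cJ)\le L^C\exp\Big(-(1-\eps)\frac{\lambda j}{2\log L}\Big).
\label{eq:J}
\end{equation}
Apart from a fixed compact subset of the open right half plane, $\Sigma'$ lies on the segments
\[
\arg\zeta=\pm\frac\eps2,\quad1\le|\zeta|\le2\sqrt R,\qquad\text{and}\qquad\arg\zeta=\pm\Big(\frac\pi4+\frac\eps2\Big),\quad\frac1{2\sqrt R}\le|\zeta|\le1 .
\]
Integrating the Green function of the half plane along a ray gives, for $\arg\zeta=\phi\ge\phi_0$,
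\[
\int_0^\infty\log\Big|\frac{\zeta+te^{-i\phi_0}}{\zeta-te^{i\phi_0}}\Big|\,\frac{dt}t=2\Big(\frac\pi2-\phi\Big)\Big(\frac\pi2+\phi_0\Big).
\]
For $\phi=\eps/2$ and $\phi_0=0$, this is $\frac12\pi^2-\frac12\pi\eps$. For $\phi=\pi/4+\eps/2$, the sum over $\phi_0=\pm\pi/4$ is $\frac12\pi^2-\pi\eps$.

Let $B$ be the Blaschke product of the right half plane with zeros
\[
e^{ja}\quad(-C\le ja\le\tfrac12\log R+C),\qquad e^{ja\pm i\pi/4}\quad(-\tfrac12\log R-C\le ja\le C),
\]
where $j$ runs over integers. The integrands above are positive, smooth, and exponentially decaying in $\log(t/|\zeta|)$. So for small $a$ and large $C$, depending only on $\eps$, their Riemann sums give
\[
-\log|B|\ge\big(\tfrac12\pi^2-4\eps\big)/a
\]
on the segments. A bounded number of further zeros at $\zeta=1$ extends this to all of $\Sigma'$. The degree of $B$ is $3\log L/(2a)+O(1)$, so for large $L$,
\[
\frac{-\log\max_{\Sigma'}|B|}{\deg B}\ge(1-\eps)\frac{\pi^2}{3\log L}=(1-\eps)\frac\lambda{2\log L}.
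\]
Identify $L^2(0,\infty)$ with the Hardy space of the half plane. The multiples of $B^k$ form a subspace of codimension $k\deg B$, on which $\cJ$ has norm at most $\|\cJ\|\max_{\Sigma'}|B|^k$. This proves \eqref{eq:J}.

\emph{Joining the pieces.}
For an integer $N$, put $\chi_0=1/(1+(R\alpha)^N)$, $\chi_\infty=1/(1+(R/\alpha)^N)$, and
\[
r=\chi_0\,p_0(\alpha)+\chi_\infty\,p_\infty(1/\alpha)+(1-\chi_0-\chi_\infty)(r_k+p_1).
\]
The three weights lie in $[0,1]$ and sum to 1. Each of $F-p_0(\alpha)$, $F-p_\infty(1/\alpha)$, and $F-F_1-p_1$ is at most $e^{-2L}$ in modulus on its own interval.

Outside that interval, $\alpha$ has passed the adjacent junction, $1/R$ or $R$, by a factor $t\ge2$. There the difference is at most $L^Ct^{CL}$. For $p_0$ and $p_\infty$ this follows from Chebyshev's growth inequality, and for $p_1$ from Cauchy's coefficient estimates. The corresponding weight is at most $t^{-N}$. So we may take $N=O(L)$ large enough that all these contributions are at most $e^{-2L}$.

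The degree of $r$ is $k+O(L)$. Also $\sum_{j>L^2}s_j\le e^{-2L}$, by \eqref{eq:horn} and \eqref{eq:J}. With \eqref{eq:rk}, we obtain an integer $k_0$, with $L\le k_0=O(L)$, such that
\begin{equation}
e_{j+k_0}\le Ce^{-2L}+4L^2s_j\qquad\text{for all }j\ge1 .
\label{eq:join}
\end{equation}

\emph{From an average to each degree.}
Let $k=\lfloor L\log L/\lambda\rfloor$. Proposition~\ref{prop:lower} gives $\log(1/e_{j+k_0})\le Lj/k+o(L)$, uniformly for $1\le j\le k$. The term $Ce^{-2L}$ in \eqref{eq:join} is then negligible, so
\[
\log(1/s_j)\le Lj/k+o(L)\qquad(1\le j\le k).
\]
On the other hand, \eqref{eq:horn} and \eqref{eq:J} give
\[
\sum_{j\le k}\log(1/s_j)\ge(1-\eps-o(1))\,kL/2 .
\]
Write $\log(1/s_k)=(1-d)L$. The last inequality forces $d<1$ for large $L$. If $d>0$, then, since the $s_j$ decrease,
\[
\sum_{j\le k}\log(1/s_j)\le\sum_{j\le k}\min\big(Lj/k+o(L),\,(1-d)L\big)=(1-d^2+o(1))\,kL/2 .
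\]
Hence $d\le\sqrt\eps+o(1)$, and \eqref{eq:join} gives $e_{k+k_0}\le\exp(-(1-\sqrt\eps-o(1))L)$.

Given a large $n$, take $L=(1-\eps)\lambda n/\log n$. Then $k+k_0\le n$. Since $\eps$ is arbitrary, the proposition follows for $I=(0,\infty)$.

\emph{One end only.}
For $I=[1,\infty)$, replace the inner radii $1/(4R)$, $1/(3R)$, $1/(2R)$ by $\frac14,\frac13,\frac12$. Omit $\chi_0$ and the zeros of $B$ on the rays $\arg\zeta=\pm\pi/4$. Then $\deg B=\log L/(2a)+O(1)$, and \eqref{eq:J} holds with $\lambda=2\pi^2$.

For $I=(0,1]$, replace the outer radii by $4,3,2$. Omit $\chi_\infty$ and the zeros $e^{ja}$. Then $\deg B=(\log L)/a+O(1)$, and \eqref{eq:J} holds with $\lambda=\pi^2$. The other steps are unchanged.
\end{proof}

\section{The median is not differentially algebraic}
\label{app:closed}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Suppose that $\nuG$ is differentially algebraic on some interval. Then so is $\varphi=2^{1/\alpha}\nuG$, say $P(\alpha,\varphi,\dots,\varphi^{(k)})=0$ with $P\ne0$. By analyticity this holds on all of $(0,\infty)$.

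Let $\varphi_0=\Gamma(1+\alpha)^{1/\alpha}$, which is holomorphic at 0. By \eqref{eq:W}, the difference $\varphi-\varphi_0$ and all its derivatives are $O(\alpha^N)$ for every $N$ as $\alpha\downarrow0$. So the holomorphic function $P(\alpha,\varphi_0,\dots,\varphi_0^{(k)})$ vanishes to infinite order at 0, and hence identically.

Then $\Gamma(1+\alpha)=\exp(\alpha\log\varphi_0)$ is differentially algebraic. This contradicts the theorem of \citet{holder1887} that the gamma function satisfies no algebraic differential equation.
\end{proof}

\end{document}
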